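# Five Cells Suffice, Four Do Not: Unsettling Updates of Atomless Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Meng showed by example that Dempster's rule and the Geometric rule can dilate or contract a probability interval whatever is observed. We show that a large class of models cannot avoid this. Consider a capacity of order 2 that is the lower envelope of atomless probabilities. Let $\delta$ be the supremum of the widths of its intervals, and suppose $0<\delta<1$. Then one of the two rules dilates or contracts some event by a margin of at least $\delta(1-\delta)/800$, on a partition with at most five cells. The margin is optimal up to a constant factor, and the number five is exact. For every such $\delta$ we construct a model in this class in which neither rule strictly dilates or contracts any event on four or fewer cells. If the capacity has order 3, as belief functions do, two cells suffice and the phenomenon can be taken to be contraction. Finally, within the same class, a model escapes both strict phenomena under repeated use of a single rule exactly when its upper probability (for Dempster's rule) or its lower probability (for the Geometric rule) is a power of a probability measure.

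## 1. Few places to hide...

Under a precise model, the prior probability of an event is an average of its possible posterior probabilities. No experiment can be guaranteed to move it in a direction known beforehand. An imprecise model assigns an interval to each event, and here the guarantee is lost. The interval may widen at both ends whatever is observed (*dilation*), narrow at both ends (*contraction*), or move entirely to one side (*sure loss*).

Gong and Meng (2021) compared three updating rules in these terms. The generalized Bayes rule gives the widest intervals, so it dilates whenever either of the others does. Dempster's rule and the Geometric rule are sharper, but on a two-cell partition, dilation under one forces contraction under the other (Theorem 5.9 of the 2017 arXiv version). These results say what follows once an unsettling update occurs. They leave open whether a modeler could choose an imprecise model on which both sharper rules behave well.

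### 1.1 Bad luck or a general law?

In both examples, $\mu$ is Lebesgue measure on $[0,1]$.

**Example 1** (*Two candidates*; Sections 4.1 and 6). Two points are drawn independently from $\mu$, and all we know is that the truth is one of them. The lower probability of $A$ is $\mu(A)^2$. Given $B$, the Geometric rule returns $[t^2,\,1-(1-t)^2]$ with $t=\mu(A\mid B)$. Both endpoints increase with $t$, so this rule never dilates or contracts. Dempster's rule fares worse. If $A$ and $B$ are $\mu$-independent and have measure $1/2$, it turns $[1/4,3/4]$ into $[5/12,7/12]$ on both $B$ and $B^c$.

**Example 2** (*The five-sided die*; Section 5). Let the lower probability of $A$ be $g(\mu(A))$, where $g(1)=1$ and

$$g(t)=\max\Big\{0,\ \frac{16t-1}{27},\ \frac{8t-1}{9},\ \frac{32t-9}{27}\Big\},\qquad t<1.$$

An event $A$ of measure $1/2$ has the interval $[1/3,2/3]$. Observe an $n$-sided die that is fair and independent of $A$ under $\mu$. For $n=2,3,4$, both rules leave the interval unchanged. For $n=5$, the Geometric rule returns $[3/11,8/11]$ on every face.

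These examples suggest two ways to escape: commit to one rule, or allow only experiments with few outcomes. We determine how far each of them goes.

### 1.2 What is proved here, and what was known?

Our models are capacities of order 2 that are envelopes of atomless probabilities, with imprecision $0<\delta<1$ as defined in Section 2. We prove the following about them.

1. One of the two rules dilates or contracts some event by at least $\delta(1-\delta)/800$, on at most five cells (Theorem 4.2). For capacities of order 3, one of the rules contracts some event by at least $\delta(1-\delta)/8$, on two cells (Theorem 4.1).
2. For each $\delta$ there is a model in which neither rule ever strictly contracts or incurs sure loss on a finite partition, and neither strictly dilates on four or fewer cells. Its five-cell margins are at most $6\delta(1-\delta)$ (Theorem 5.1).
3. The models that escape strict dilation and contraction under repeated use of one rule are exactly the powers of a probability measure (Theorem 6.1).

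The closest earlier results of this kind concern the generalized Bayes rule. Seidenfeld and Wasserman (1993) characterized the neighborhoods of the uniform measure that are immune to dilation. Herron, Seidenfeld and Wasserman (1994, 1997) studied the extent of dilation in particular families. For the two sharper rules, Gong and Meng give examples and implications, and Caprio and Seidenfeld (2023) give conditions under which a partition contracts an event. We know of no earlier lower bound for these rules that holds across a general class of models. Ours requires no symmetry and no reference measure.

Section 2 fixes notation. Section 3 reduces a general model to a convex function of one variable. Section 4 proves the lower bounds, Section 5 constructs the matching example, and Section 6 treats a single rule. Section 7 discusses what remains.

## 2. Atomless capacities and the two sharper rules

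### 2.1 Models and their imprecision

For a nonempty set $\Pi$ of probability measures on a measurable space $\Omega$, write $\underline P(A)=\inf_{P\in\Pi}P(A)$ and $\overline P(A)=1-\underline P(A^c)$. The lower probability is a *capacity of order $k$* if, for all events $A_1,\dots,A_k$,

$$\underline P\Big(\bigcup_i A_i\Big)\ \ge\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|-1}\,\underline P\Big(\bigcap_{i\in I}A_i\Big).$$

Order 2 says that $\overline P$ is submodular. Belief functions have every order.

**Definition 2.1** (*Atomless capacity*). An *atomless capacity* is a capacity of order 2 that is the lower envelope of a set $\Pi$ of atomless probability measures. The *imprecision* of a capacity is

$$\delta=\sup_A\{\overline P(A)-\underline P(A)\}.$$

We do not assume that $\Pi$ is compact or dominated. Precise models have $\delta=0$, and the vacuous model has $\delta=1$.

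The basic examples are the *distortions* $\underline P=g\circ\mu$. Here $\mu$ is an atomless probability and $g:[0,1]\to[0,1]$ is convex, with $g(0)=0$ and $g(1)=1$. A jump at $1$ is allowed, as in contamination and total variation neighborhoods. The upper probability is $h\circ\mu$, where throughout the paper

$$h(t)=1-g(1-t).$$

Convexity gives order 2. To see that $g\circ\mu$ is an envelope of atomless measures, let $t=\mu(A)\in(0,1)$. The measure $g(t)\mu(\cdot\mid A)+(1-g(t))\mu(\cdot\mid A^c)$ equals $g(t)$ at $A$. It dominates $\tilde g\circ\mu$, where $\tilde g\ge g$ interpolates $g$ linearly at $0,t,1$.

### 2.2 Updating rules and margins

Dempster's rule (Dempster, 1967) and the Geometric rule (Suppes and Zanotti, 1977) are

$$\overline P_{\mathfrak D}(A\mid B)=\frac{\overline P(A\cap B)}{\overline P(B)},\qquad \underline P_{\mathfrak G}(A\mid B)=\frac{\underline P(A\cap B)}{\underline P(B)}.$$

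The other endpoints follow by conjugacy. We apply a rule only to partitions on which all its denominators are positive.

**Definition 2.2** (*Margin*). A finite partition $\mathcal B$ *dilates $A$ by $\varepsilon$* under a rule $\bullet$ if, for every $B\in\mathcal B$,

$$\underline P_\bullet(A\mid B)\le\underline P(A)-\varepsilon,\qquad \overline P_\bullet(A\mid B)\ge\overline P(A)+\varepsilon .$$

It *contracts $A$ by $\varepsilon$* if, for every $B\in\mathcal B$,

$$\underline P_\bullet(A\mid B)\ge\underline P(A)+\varepsilon,\qquad \overline P_\bullet(A\mid B)\le\overline P(A)-\varepsilon .$$

Let $U_n(\underline P)$ be the supremum of these margins $\varepsilon\ge0$, over both phenomena, both rules $\mathfrak D$ and $\mathfrak G$, all events, and all partitions with at most $n$ cells.

A positive margin is *strict* dilation or contraction in the sense of Gong and Meng.

To treat the rules together, put $v=\overline P$ for $\mathfrak D$ and $v=\underline P$ for $\mathfrak G$. A margin of $\varepsilon$ means that the differences

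$$\frac{v(A'\cap B)}{v(B)}-v(A'),\qquad A'\in\{A,A^c\},\ B\in\mathcal B,\tag{2.1}$$

are all at least $\varepsilon$ or all at most $-\varepsilon$. Positive differences mean contraction under $\mathfrak G$ and dilation under $\mathfrak D$.

**Lemma 2.1.** *Every capacity of order 2 satisfies $U_5\le5\delta$.*

*Proof.* A contraction margin is at most $\delta/2$. A dilation margin is at most half the posterior width on any one cell, so we may assume $\delta\le1/10$. Some cell has $\overline P(B)\ge1/5$, and hence $v(B)\ge1/10$ for both rules. Its posterior width is

$$|v(A\cap B)+v(A^c\cap B)-v(B)|\,/\,v(B).$$

The numerator is at most $\delta$, because $\underline P(B)\le\underline P(A\cap B)+\overline P(A^c\cap B)\le\overline P(B)$. The width is therefore at most $10\delta$. ∎

## 3. Every atomless capacity contains an approximate distortion

A general capacity need not contain anything like the fair die of Example 2. We manufacture one by cutting $\Omega$ finely and assigning the pieces at random. The mean value of a random union is the multilinear extension of Owen (1972), and its limit plays the role of the extension to ideal sets of Aumann and Shapley (1974). The variance estimate below compares two sampling rates, an idea used for submodular functions by Feldman and Vondrák (2016).

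### 3.1 Fractional events

Fix a partition $E_1,\dots,E_J$ of $\Omega$ and a vector $x\in[0,1]^J$. For a finite partition $\mathcal C$ refining it, form a random union $S^{\mathcal C}_x$ by including each piece $C\subseteq E_j$ independently with probability $x_j$. Define

$$\overline f(x)=\sup_{\mathcal C}\ \mathbb E\,\overline P(S_x^{\mathcal C}),\qquad \underline f(x)=1-\overline f(\mathbf 1-x).$$

Both functions are nondecreasing. At the vertices of the cube they give $\overline P$ and $\underline P$ of the corresponding unions of the $E_j$.

**Lemma 3.1** (*Realization*). *Let $\underline P$ be an atomless capacity, and let $z_1,\dots,z_m\in[0,1]^J$ sum to $\mathbf 1$. For every $\eta>0$ there is a partition $F_1,\dots,F_m$ of $\Omega$, with empty members allowed, such that for all $I\subseteq\{1,\dots,m\}$,*

$$\Big|\overline P\Big(\bigcup_{i\in I}F_i\Big)-\overline f\Big(\sum_{i\in I}z_i\Big)\Big|<\eta .$$

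*The same inequalities hold for $\underline P$ and $\underline f$.*

*Proof.* Write $v=\overline P$. Split a piece $C$ with inclusion probability $t$ into $C'$ and $C''$. Given the union $T$ of the other included pieces, the mean of $v$ changes by

$$t(1-t)\{v(T\cup C')+v(T\cup C'')-v(T)-v(T\cup C)\}\ge0 .$$

So $\mathbb E\,v(S_x^{\mathcal C})$ increases to $\overline f(x)$ under refinement. The same monotonicity holds for the submodular function $v(\cdot\setminus D)$, for any fixed event $D$.

We next show that the variance tends to zero. Let $x\ne0$, let $x_*$ be its smallest positive coordinate, and fix $\varepsilon>0$. Choose $\mathcal C_0$ with $\mathbb E\,v(S^{\mathcal C_0}_{x/2})\ge\overline f(x/2)-\varepsilon$. For each union $T$ of pieces of $\mathcal C_0$, choose $P_T\in\Pi$ with $P_T(T)\ge v(T)-\varepsilon$.

These finitely many measures are atomless. Hence every sufficiently fine refinement $\mathcal C$ has $P_T(C)\le\varepsilon$ for all $T$ and all $C\in\mathcal C$. Then $v(T\setminus C)\ge v(T)-2\varepsilon$, and

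$$\mathbb E\,v(S^{\mathcal C}_{x/2}\setminus C)\ \ge\ \mathbb E\,v(S^{\mathcal C_0}_{x/2}\setminus C)\ \ge\ \overline f(x/2)-3\varepsilon .$$

Drop the superscript $\mathcal C$. Let $t_C$ be the probability that $S_x$ includes $C$, and put

$$\partial_C(S)=v(S\cup C)-v(S\setminus C),\qquad I_C=\mathbb E\,\partial_C(S_{x/2}).$$

We have $t_CI_C/2=\mathbb E\{v(S_{x/2})-v(S_{x/2}\setminus C)\}\le3\varepsilon$. Submodularity gives $\sum_C\{v(S)-v(S\setminus C)\}\le v(S)\le1$, so $\sum_Ct_CI_C\le2$.

The function $\partial_C$ is nonnegative and nonincreasing. The set $S_x$ can be coupled to contain two independent copies of $S_{x/2}$. Therefore $\mathbb E[\partial_C(S_x)^2]\le I_C^2$.

The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-variable conditional variances (Efron and Stein, 1981; Steele, 1986). It gives

$$\operatorname{Var}v(S_x)\le\sum_Ct_C(1-t_C)\,\mathbb E[\partial_C(S_x)^2]\le2\max_{C:\,t_C>0}I_C\le\frac{12\varepsilon}{x_*}.\tag{3.1}$$

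Finally, assign each piece $C\subseteq E_j$ independently to $F_i$ with probability $z_{ij}$. Then $\bigcup_{i\in I}F_i$ has the law of $S_x$ with $x=\sum_{i\in I}z_i$. By Chebyshev's inequality, for fine enough $\mathcal C$ all $2^m$ approximations hold together with positive probability. Taking complements gives the statement for $\underline P$. ∎

### 3.2 The profile of a capacity

Call $g(t)=\underline f(t\mathbf 1)$ the *profile* of $\underline P$. It does not depend on $E_1,\dots,E_J$, since any two partitions have a common refinement. Put

$$p=g(1/2),\qquad q=1-p,\qquad d=q-p .$$

**Lemma 3.2.** *Let $g$ be the profile of an atomless capacity $\underline P$.*

(a) *The function $g$ is convex, with $g(0)=0$ and $g(1)=1$.*

(b) *We have $\delta/2\le d\le\delta$, and hence $pd\ge\delta(1-\delta)/4$.*

(c) *If the distortion $g\circ\mu$ has a dilation or contraction with margin greater than $\varepsilon$, then so does $\underline P$, with the same phenomenon, rule and number of cells.*

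*Proof.* By Lemma 3.1, the inequality of order 2 passes to the limit as $g(t-u)+g(t+u)\ge2g(t)$. A bounded midpoint convex function is convex, which proves (a).

Lemma 3.1 also gives events whose widths approach $d$, so $d\le\delta$. Taking $J=1$ and $\mathcal C=\{A,A^c\}$ gives

$$q\ge\tfrac14\{1+\overline P(A)+\overline P(A^c)\}=\tfrac12+\tfrac14\{\overline P(A)-\underline P(A)\}.$$

Thus $d\ge\delta/2$. This is the random half bound of Feige, Mirrokni and Vondrák (2011). Since $p=(1-d)/2$, part (b) follows.

For (c), apply Lemma 3.1 to the numbers $\mu(A\cap B)$ and $\mu(A^c\cap B)$, $B\in\mathcal B$. The differences (2.1) are continuous in the capacity values wherever the denominators are positive. ∎

## 4. Unsettling updates are unavoidable

By the *$n$-sided test* we mean a partition into $n$ cells of equal $\mu$-measure, together with an event that occupies half of each cell. In the distortion $g\circ\mu$, all the differences (2.1) for this test coincide. Their common value is

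$$\frac{g(1/2n)}{g(1/n)}-p\quad\text{under }\mathfrak G,\qquad \frac{h(1/2n)}{h(1/n)}-q\quad\text{under }\mathfrak D,$$

where $1/2n$ stands for $1/(2n)$.

### 4.1 At order 3, two cells force contraction

**Theorem 4.1.** *Let $\underline P$ be an atomless capacity of order 3 with $0<\delta<1$. Under Dempster's rule or the Geometric rule, some two-cell partition contracts some event by $\delta(1-\delta)/8$.*

*Proof.* Apply Lemma 3.1 with four equal parts, and apply the inequality of order 3 to $F_1\cup F_2$, $F_1\cup F_3$ and $F_2\cup F_3$. In the limit,

$$g(3/4)\ge3p-3g(1/4).$$

In the two-sided test, the two rules move both endpoints inward by the signed amounts

$$m_{\mathfrak G}=\frac{g(1/4)}p-p,\qquad m_{\mathfrak D}=\frac{g(3/4)-p}{q}-p .$$

Therefore $3p\,m_{\mathfrak G}+q\,m_{\mathfrak D}\ge2p-3p^2-pq=pd$. One of the two amounts is at least $pd/(1+2p)>pd/2$. Lemma 3.2 completes the proof. ∎

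### 4.2 At order 2, five cells force dilation or contraction

A capacity of order 2 can pass the two-sided test under both rules. To do so, its profile must be linear on $[1/4,3/4]$. Passing the three- and four-sided tests then forces linearity on $[1/8,1/4]$, and the five-sided test fixes the value at $1/10$. These values together produce a contraction on an unbalanced two-cell partition. The proof carries out this argument with error bounds.

**Theorem 4.2** (*Five cells suffice*). *Every atomless capacity with $0<\delta<1$ satisfies*

$$U_5(\underline P)>\frac{\delta(1-\delta)}{800}.$$

*Proof.* Here $0<p<1/2<q$. Put $\theta=d/200$. By Lemma 3.2, it is enough to show that $U_5(g\circ\mu)>\theta p$. Suppose this fails. The tests then give

$$(1-\theta)p\,g(1/n)\le g(1/2n)\le(1+\theta)p\,g(1/n),\qquad n=2,3,4,5,\tag{4.1}$$

and $|h(1/4)-q^2|\le\theta pq$. The Geometric rule is defined in each test: the case $n=2$ gives $g(1/4)>0$, and then $n=4$ gives $g(1/8)>0$.

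Define the affine functions

$$M(t)=p+4pq\,(t-\tfrac12),\qquad L(t)=pM(2t).$$

Note that $M(1/4)=p^2$ and $M(3/4)=1-q^2=p(1+q)$.

*Step 1: the middle of the profile.* The convex function $g-M$ vanishes at $1/2$ and is at most $\theta p$ at $1/4$ and $3/4$. So it is at most $\theta p$ between these points. Its values at $t$ and $1-t$ have a nonnegative sum. Hence

$$|g-M|\le\theta p\quad\text{on }[1/4,3/4].\tag{4.2}$$

*Step 2: the next segment.* Let $e=g-L$. From (4.1), (4.2) and $g(1/3)\le p$,

$$e(1/4)\le\theta p^2,\qquad e(1/8)\le\{(1+\theta)^2-1\}p^3\le2\theta p^2,\qquad e(1/6)\ge-2\theta p^2 .$$

We have $\frac16=\frac56\cdot\frac3{20}+\frac16\cdot\frac14=\frac49\cdot\frac18+\frac59\cdot\frac15$. Convexity of $e$ therefore gives

$$e(3/20)\ge-3\theta p^2,\qquad e(1/5)\ge-6\theta p^2.\tag{4.3}$$

*Step 3: the contracting partition.* Choose $A$ and $B$ with the following $\mu$-measures.

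| | $A$ | $A^c$ | total |
|---|---|---|---|
| $B$ | $1/10$ | $3/20$ | $1/4$ |
| $B^c$ | $x=3/10-d/40$ | $y=9/20+d/40$ | $3/4$ |

Let $a=\mu(A)=2/5-d/40$. The numbers $a,1-a,x,y$ all lie in $[1/4,3/4]$. We show that all four differences (2.1) for the Geometric rule exceed $\theta p$.

By (4.1) with $n=2$ and $n=5$, and by (4.3),

$$\frac{g(1/10)}{g(1/4)}\ge\frac{1-\theta}{1+\theta}\{M(2/5)-6\theta p\}\ge M(2/5)-8\theta p .$$

By (4.2), $g(a)\le M(2/5)-pqd/10+\theta p$. The first difference is thus at least $(20q-9)\theta p>\theta p$.

For the other three differences, (4.1)–(4.3) give

$$\frac{g(3/20)}{g(1/4)}\ge\frac{M(3/10)}p-4\theta,\qquad \frac{g(t)}{g(3/4)}\ge\frac{M(t)}{M(3/4)}-2\theta\quad(t=x,y).$$

Direct calculation gives

$$\frac{M(3/10)}p-M(1-a)=\frac{qd\,(1+q)}{10},$$

$$\frac{M(x)}{M(3/4)}-M(a)=\frac{qd\,(4-2q-q^2)}{10(1+q)},\qquad \frac{M(y)}{M(3/4)}-M(1-a)=\frac{qd\,(6+2q+q^2)}{10(1+q)}.$$

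Each of these three quantities is at least $qd/20>5\theta$. Applying (4.2) at $a$ and $1-a$, each remaining difference exceeds $5\theta-4\theta-\theta p>\theta p$.

So $\{B,B^c\}$ contracts $A$ by more than $\theta p$, a contradiction. ∎

Together with Lemma 2.1, this shows that $U_5$ is within constant factors of $\delta$ for every atomless capacity with $\delta\le1/2$. The lower bound also holds for finite models with small points.

**Corollary 4.3.** *For each $\delta\in(0,1)$ there is an $\eta>0$ with the following property. If a capacity of order 2 on a finite set has imprecision $\delta$, and $\overline P(\{\omega\})\le\eta$ for all $\omega$, then $U_5>\delta(1-\delta)/800$.*

*Proof.* Otherwise take a sequence of counterexamples with $\eta\to0$. In each, let $\mathcal C$ be the partition into points. Then $I_C\le\eta$, so the first two inequalities in (3.1) bound the variance by $2\eta$. By Helly's selection theorem, the monotone functions $t\mapsto\mathbb E\,\underline P(S_t)$ converge pointwise along a subsequence, say to $g$.

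The approximations of Lemma 3.1, with $J=1$, hold for this $g$ in all sufficiently late members of the subsequence. The proof of Lemma 3.2 then shows that $g$ is convex with $\delta/2\le d\le\delta$. The proof of Theorem 4.2 gives a margin greater than $\delta(1-\delta)/800$ in $g\circ\mu$. It transfers to the late members, a contradiction. ∎

## 5. A model that withstands four cells

Given $\delta\in(0,1)$, put $p=(1-\delta)/2$, $q=1-p$ and $s=4pq$. For $r\in\{p,q\}$, define three lines

$$M_r(t)=r+s(t-\tfrac12),\qquad L_r(t)=rM_r(2t),\qquad R_r(t)=r+(1-r)M_r(2t-1).$$

The lines $L_r$ and $M_r$ meet at $(1/4,r^2)$, and $M_r$ and $R_r$ meet at $t=3/4$. Let

$$g=\max\{0,L_p,M_p,R_p\}\ \text{ on }[0,1),\qquad g(1)=1.\tag{5.1}$$

Since $L_p(0)<0$ and $R_p(1)=1-q^2\delta<1$, this is a convex distortion. Its conjugate is $h=\min\{1,L_q,M_q,R_q\}$ on $(0,1]$, with $h(0)=0$. The width $h-g$ is largest at $1/2$, where it equals $\delta$. Example 2 is the case $\delta=1/3$.

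**Theorem 5.1** (*Four cells do not suffice*). *Let $\underline P=g\circ\mu$, with $g$ as in (5.1). Under each of Dempster's rule and the Geometric rule:*

(a) *no finite partition strictly contracts any event;*

(b) *no partition with at most four cells strictly dilates any event;*

(c) *no finite partition incurs sure loss.*

*Consequently $U_4=0$ and $U_5\le6\delta(1-\delta)$.*

The proof occupies the rest of this section. Put $(\varphi,r)=(g,p)$ for $\mathfrak G$ and $(\varphi,r)=(h,q)$ for $\mathfrak D$, and drop the subscript $r$ from the lines. The lines lie below $\varphi$ for $\mathfrak G$ and above it for $\mathfrak D$. The zeros of $L$, $M$ and $R$ are respectively

$$\frac z2,\qquad z,\qquad \frac{(1+\kappa)z}2,\qquad\text{where}\quad z=\frac{1-2r}{4(1-r)},\quad \kappa=2+\frac1{1-r}.$$

Here $z>0$ for $\mathfrak G$ and $z<0$ for $\mathfrak D$. In both cases $1-\kappa z=1/\{4(1-r)^2\}$.

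For an event $A$ and cells $B_1,\dots,B_n$, write

$$a=\mu(A),\qquad b_i=\mu(B_i),\qquad x_i=\mu(A\cap B_i),\qquad y_i=b_i-x_i .$$

In (a) and (b) we may assume $n\ge2$ and, after replacing $A$ by $A^c$ if necessary, $0<a\le1/2$.

### 5.1 Neither rule strictly contracts

*Proof of (a).* Strict contraction under $\mathfrak G$ means that, for all $i$,

$$\varphi(x_i)>\varphi(a)\varphi(b_i),\qquad \varphi(y_i)>\varphi(1-a)\varphi(b_i).\tag{5.2}$$

Under $\mathfrak D$ both inequalities are reversed. In the first case $g(x_i),g(y_i)>0$, and in the second $x_i,y_i>0$. So $\varphi=L$ at every entry $x_i$ or $y_i$ that is at most $1/4$. For any two such entries $u,u'$,

$$\varphi(u)+\varphi(u')=2rM(u+u').\tag{5.3}$$

*Every cell has an entry greater than $1/4$.* Otherwise, under $\mathfrak G$, (5.3) and convexity give

$$g(x_i)+g(y_i)\le2p\,g(b_i)\le\{g(a)+g(1-a)\}g(b_i),$$

contrary to (5.2). Under $\mathfrak D$ all these inequalities reverse.

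*There are exactly two cells.* We use the identity

$$M(a)M(b)-L(ab)=\tfrac12s^2z(1-2a)(1-2b).$$

For $0<b\le1/2$ it implies

$$g(ab)\le g(a)g(b),\qquad h(ab)\ge h(a)h(b).\tag{5.4}$$

For the first inequality, note that $L(ab)>0$ forces $M(a),M(b)>0$, because $2ab\le\min(a,b)$.

Thus a cell with $b_i\le1/2$ has $x_i>ab_i$ under $\mathfrak G$, and $x_i<ab_i$ under $\mathfrak D$. Since $\sum x_i=a$, some cell has measure greater than $1/2$. All cells have measure greater than $1/4$, so $n=2$, and we can label them so that

$$1/4<b_2<1/2<b_1<3/4 .$$

In particular $\varphi(b_1)+\varphi(b_2)=2r$.

*Both $y_2$ and $x_1$ exceed $1/4$.* Under $\mathfrak D$ we have $x_2<ab_2<1/4$. Under $\mathfrak G$, (5.2) and (5.4) give $g(x_1)>p\,g(a)\ge g(a/2)$, so $x_2<a/2\le1/4$. In both cases it follows that $y_2>1/4$.

If $x_1\le1/4$, then (5.3) gives

$$\varphi(x_1)+\varphi(x_2)=M(a)\{\varphi(b_1)+\varphi(b_2)\}.$$

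This contradicts the sum of the conditions on $x_1$ and $x_2$. Hence $x_1>1/4$.

*The contradiction.* Under $\mathfrak G$, the inequality $x_2>ab_2$ gives $x_1<ab_1$ and $y_2<(1-a)b_2$. Then $x_1y_2<a(1-a)b_1b_2\le1/16$, which is impossible. Under $\mathfrak D$, concavity gives $h(t)h(1-t)\le q^2$, so

$$q^4\le h(x_1)h(y_2)<h(a)h(1-a)h(b_1)h(b_2)\le q^4,$$

which is also impossible. ∎

### 5.2 Neither rule strictly dilates on four cells

**Lemma 5.2.** *Let $\sum t_i=1$, $0\le w_i\le t_i$ and $w=\sum w_i\in(0,1/4]$. Suppose $\varphi$ agrees at each $t_i$ with one of the lines $L,M,R$, and let $z_i$ be the zero of that line. Suppose also that, for all $i$,*

$$\varphi(t_i-w_i)<\varphi(1-w)\varphi(t_i)$$

*in the case of $\mathfrak G$, or that the reverse strict inequalities hold in the case of $\mathfrak D$. Then $\sum z_i/z>\kappa$.*

*Proof.* Under $\mathfrak G$, bound $g(t_i-w_i)$ below by the chosen line. This gives $w_i>h(w)(t_i-z_i)$. Concavity gives $h(w)\ge4q^2w$, so summing yields $1-\sum z_i<1/(4q^2)=1-\kappa z$. Here $z>0$.

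Under $\mathfrak D$, the same steps give $w_i<g(w)(t_i-z_i)$ and $g(w)\le4p^2w$. Hence $1-\sum z_i>1/(4p^2)=1-\kappa z$. Here $z<0$. ∎

*Proof of (b).* Suppose that $n\le4$ cells strictly dilate $A$. Under $\mathfrak G$ this means that, for all $i$,

$$\varphi(x_i)<\varphi(a)\varphi(b_i),\qquad \varphi(y_i)<\varphi(1-a)\varphi(b_i).\tag{5.5}$$

Under $\mathfrak D$ both inequalities are reversed. In either case the prior lower probability $g(a)$ must be positive.

*Case 1: $a\ge1/4$.* We have $g(b/2)\ge p\,g(b)$ for $1/4\le b\le1$. On $[1/4,1/2]$ this is an equality. On $[1/2,1]$ the left side is affine, the right side is convex, and they agree at both endpoints. Some cell has $b_i\ge1/4$, and for that cell

$$g(x_i)+g(y_i)\ge2g(b_i/2)\ge2p\,g(b_i)=\{g(a)+g(1-a)\}g(b_i).$$

This contradicts (5.5). For $h$ and $q$ all the inequalities reverse.

*Case 2: $a<1/4$ and some cell, say the first, has $b_1>3/4$.* Apply Lemma 5.2 with

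$$(t_1,t_2)=(a,1-a),\qquad (w_1,w_2)=(a-x_1,\,1-a-y_1),\qquad w=1-b_1 .$$

Since $g(a)>0$, the function $\varphi$ agrees with $L$ at $a$ and with $R$ at $1-a$. The lemma gives $1+\kappa/2>\kappa$. This is false, because $\kappa>3$.

*Case 3: $a<1/4$ and all $b_i\le3/4$.* Apply Lemma 5.2 with $t_i=b_i$ and $w_i=x_i$. A cell with $b_i\le1/4$ contributes $1/2$ to $\sum z_i/z$. A larger cell contributes $1$, and there are at most three of these. So the sum is at most $7/2$. Under $\mathfrak D$ we have $\kappa>4$, a contradiction.

Under $\mathfrak G$ we have $\kappa>3$. There must then be three larger cells and one smaller cell, and the lemma gives

$$K:=1-\tfrac72z<\frac1{4q^2}.$$

The slopes of $L$ and $M$ are $2ps$ and $s$, so $\sum g(b_i)\le sK$. Sum the inequalities $L(y_i)\le g(y_i)<g(1-a)g(b_i)$ and divide by $2ps$. This gives

$$1-a-2z<\frac{R(1-a)}{2p}\,K=\Big\{\frac{1+q}2+4q^2\big(\tfrac14-a\big)\Big\}K\le\frac{1+q}2K+\tfrac14-a .$$

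Since $(1+q)/2-3/4=qz$, this simplifies to $0<z(1-3q)/4$. That is false, because $z>0$ and $q>1/2$. ∎

### 5.3 Sure loss and the five-cell margin

*Proof of (c) and of the bound on $U_5$.* Convexity of $g$ and concavity of $h$ give

$$g(x)/g(b)\le x/b\le h(x)/h(b)$$

for $0\le x\le b$, whenever the ratios are defined. So under either rule the posterior interval contains $\mu(A\mid B)$, and the prior interval contains $\mu(A)$. By the law of total probability for $\mu$, the posterior intervals cannot all lie strictly above the prior interval, nor all strictly below it. This proves (c).

By (a), only dilation contributes to $U_5$. Its margin is at most $\min\{g(a),g(1-a)\}\le p$. With Lemma 2.1,

$$U_5\le\min\Big\{5\delta,\frac{1-\delta}2\Big\}\le(1-\delta)\cdot5\delta+\delta\cdot\frac{1-\delta}2\le6\delta(1-\delta).\qquad∎$$

## 6. Only powers escape repeated use of a single rule

Example 1 shows that Theorems 4.1 and 4.2 cannot be stated for the Geometric rule alone. We now find all models that escape in this way when one rule is used repeatedly.

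With $v$ as in Section 2.2, updating on $C$ replaces $v$ by $v_C=v(\cdot\cap C)/v(C)$. A further update on $B$ by the same rule gives $v_{B\cap C}$.

**Definition 6.1** (*Settled model*). A model is *settled* under a rule if, for every $C$ with $v(C)>0$, no two-cell partition strictly dilates or strictly contracts any event in the model $v_C$ under that rule.

Among distortions, powers are singled out by the equation $g(ab)=g(a)g(b)$, which is familiar from the study of two-stage lotteries (Segal, 1987). The next theorem does not assume that the model is a distortion. The underlying measure is part of its conclusion.

**Theorem 6.1.** *Let $\underline P$ be an atomless capacity with $\delta<1$.*

(a) *It is settled under Dempster's rule if and only if $\overline P=\nu^\alpha$ for an atomless probability $\nu$ and some $0<\alpha\le1$.*

(b) *It is settled under the Geometric rule if and only if $\underline P=\nu^\alpha$ for an atomless probability $\nu$ and some $\alpha\ge1$.*

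*In each case the rule produces no dilation, contraction or sure loss on any countable partition, at any stage.*

*Proof.* Suppose $v=\nu^\alpha$ with $\alpha$ in the stated range. The interval for $A$ given $B$ contains $\nu(A\mid B)$, and both its endpoints are strictly increasing functions of that number. Two such intervals are nested only if they are equal. Sure loss is excluded by the law of total probability for $\nu$. Since $v_C=\nu(\cdot\mid C)^\alpha$, the same holds at every stage.

Conversely, suppose the model is settled. Fix $E_1,\dots,E_J$, and let $f=\overline f$ for $\mathfrak D$ and $f=\underline f$ for $\mathfrak G$. For nonnegative vectors with $x+y\le\mathbf 1$ and $f(x+y)>0$, put

$$\pi(x,y)=\Big(\frac{f(x)}{f(x+y)},\ \frac{f(y)}{f(x+y)}\Big).$$

When $x+y+x'+y'\le\mathbf 1$, we can apply Lemma 3.1 to these four vectors and the remainder. Since the model is settled, we obtain:

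$(*)$ The points $\pi(x,y)$ and $\pi(x',y')$ cannot both exceed $\pi(x+x',y+y')$ strictly in both coordinates, and cannot both fall strictly below it in both coordinates.

*Step 1: $f$ is positive on $(0,1]^J$.* For $\mathfrak D$ this follows from $h(t)\ge t$. For $\mathfrak G$, Lemma 3.2 gives $g(1/2)>0$. If $g(b)>0=g(b/2)$ for some $b\le1/2$, then taking all four vectors equal to $(b/2)\mathbf 1$ violates $(*)$. So $g(2^{-k})>0$ for every $k$, and monotonicity gives the claim.

*Step 2: $f$ is homogeneous.* Fix $x\in(0,1]^J$ and let $\gamma(t)=f(tx)$. We show by induction on $m$ that $\gamma(t/m)/\gamma(t)$ takes a constant value $c_m$ on the rationals in $(0,1]$. The case $m=1$ is trivial.

For $m\ge2$, put $\rho(t)=\gamma(t/m)/\gamma(t)$. For rational $t$, the induction hypothesis gives

$$\pi\Big(\frac tm\,x,\ \frac{(m-1)t}m\,x\Big)=\rho(t)\,\Big(1,\frac1{c_{m-1}}\Big).$$

By $(*)$, the value $\rho(t+t')$ lies between $\rho(t)$ and $\rho(t')$. Hence $\rho(kt)=\rho(t)$ for positive integers $k\le1/t$, and $\rho$ is constant on the rationals.

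The sequence $c_m$ is positive and nonincreasing, and $c_{mm'}=c_mc_{m'}$. Comparing powers of $m$ with powers of $2$ gives $c_m=m^{-\alpha}$ for some $\alpha\ge0$. Therefore $\gamma(t)=t^\alpha\gamma(1)$ for rational $t$, and by monotonicity for all $t\in(0,1]$.

Let $x_*=\min_jx_j$. Letting $t\to0$ in $f(tx_*\mathbf 1)\le f(tx)\le f(t\mathbf 1)$ shows that $\alpha$ does not depend on $x$. So $2^{-\alpha}=f(\mathbf 1/2)$. This equals $q\in[1/2,1)$ for $\mathfrak D$ and $p\in(0,1/2]$ for $\mathfrak G$. Thus $\alpha$ lies in the stated range and does not depend on $E_1,\dots,E_J$.

*Step 3: $f^{1/\alpha}$ is linear.* Extend $N=f^{1/\alpha}$ to $(0,\infty)^J$ by homogeneity. It is monotone and homogeneous of degree one, hence continuous.

Suppose $N(x)=N(y)$, and rescale so that $2(x+y)\le\mathbf 1$. Then

$$\pi(x,y)=\pi(y,x)=\frac{f(x)}{f(x+y)}\,(1,1),\qquad \pi(x+y,x+y)=2^{-\alpha}(1,1).$$

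By $(*)$ these points coincide, so $N((x+y)/2)=N(x)$. By continuity, the level set $\{N=1\}$ is convex.

For arbitrary positive $x,y$, the vector $(x+y)/\{N(x)+N(y)\}$ is a convex combination of $x/N(x)$ and $y/N(y)$. Hence $N(x+y)=N(x)+N(y)$, and $N$ is linear.

*Step 4: return to events.* Lemma 3.1 shows that $\overline f$ is subadditive. So for $x\le y$,

$$0\le\overline f(y)-\overline f(x)\le h(\|y-x\|_\infty).$$

By Step 2, $h(t)$ equals $t^\alpha$ or $1-(1-t)^\alpha$, and both tend to zero with $t$. Thus $f$ is continuous on the closed cube, and $f^{1/\alpha}$ is linear there. Evaluating at the vertices, for all choices of $E_1,\dots,E_J$, shows that $\nu=v^{1/\alpha}$ is a finitely additive probability.

An upper envelope of measures is continuous along increasing sequences of events, and a lower envelope is continuous along decreasing sequences. In either case $\nu$ is countably additive.

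Finally, suppose $E$ is an atom of $\nu$. For $\mathfrak D$, choose $P\in\Pi$ with $P(E)>0$ and split $E$ into two parts of positive $P$-measure. Both parts have positive $\nu$-measure, a contradiction. For $\mathfrak G$, choose any $P\in\Pi$ and split $E$ into finitely many parts of $P$-measure less than $\nu(E)^\alpha$. One part has $\nu$-measure $\nu(E)$, contradicting $\underline P\le P$. ∎

**Example 1 cont.** The model $\underline P=\mu^2$ is a belief function that is settled under the Geometric rule. Dempster's rule has such models too. For $0<\alpha<1$, the power series of $1-(1-t)^\alpha$ has nonnegative coefficients summing to one. So $\overline P=\mu^\alpha$ describes a random number of independent candidates. Even for belief functions, then, Theorem 4.1 cannot name the offending rule in advance.

## 7. What is left to judgment?

### 7.1 The reach of the theorems

Among atomless capacities with a given imprecision $\delta\in(0,1)$, Theorems 4.2 and 5.1 give

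$$\min U_4=0,\qquad \frac{\delta(1-\delta)}{800}\le\inf U_5\le6\delta(1-\delta).$$

The restrictions on the model cannot simply be dropped. Precise and vacuous models show neither phenomenon, and neither does any model on two points. Within these restrictions, a modeler who accepts both rules must accept some strict dilation or contraction. A modeler who commits to one rule can avoid both at every stage, but then chooses only a probability measure and a single exponent.

### 7.2 Remaining questions

We have not optimized the constants, and the exact value of $\inf U_5$ is open. Theorem 5.1 excludes the strict phenomena, and makes no claim about the versions in which one endpoint may stay fixed. Its distortion also jumps at $1$, as a contamination neighborhood does. We do not know whether fewer than five cells suffice for continuous capacities of order 2.

## References

Aumann, R. J. and Shapley, L. S. (1974). *Values of Non-Atomic Games*. Princeton University Press.

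Caprio, M. and Seidenfeld, T. (2023). Constriction for sets of probabilities. arXiv:2301.05655.

Dempster, A. P. (1967). Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics* 38, 325–339.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Feige, U., Mirrokni, V. S. and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40, 1133–1153.

Feldman, V. and Vondrák, J. (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing* 45, 1129–1170.

Gong, R. and Meng, X.-L. (2021). Judicious judgment meets unsettling updating: dilation, sure loss and Simpson's paradox. *Statistical Science* 36, 169–190. First version arXiv:1712.08946 (2017).

Herron, T., Seidenfeld, T. and Wasserman, L. (1994). The extent of dilation of sets of probabilities and the asymptotics of robust Bayesian inference. *PSA 1994*, vol. 1, 250–259.

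Herron, T., Seidenfeld, T. and Wasserman, L. (1997). Divisive conditioning: further results on dilation. *Philosophy of Science* 64, 411–444.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18, P64–P79.

Segal, U. (1987). The Ellsberg paradox and risk aversion: an anticipated utility approach. *International Economic Review* 28, 175–202.

Seidenfeld, T. and Wasserman, L. (1993). Dilation for sets of probabilities. *Annals of Statistics* 21, 1139–1154.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14, 753–758.

Suppes, P. and Zanotti, M. (1977). On using random relations to generate upper and lower probabilities. *Synthese* 36, 427–440.
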